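# Quantum Advantage from Noisy Random Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cotler, Gong and Kannan model a fault-tolerant computer coupled to an unprotected system by passing every oracle query through local noise. Their superpolynomial advantage in this model uses an oracle that is already encoded in the computer's quantum code. We ask whether the encoding is needed, and study a random oracle, which has no redundancy at all. We give an efficiently verifiable search problem that a polynomial-time quantum algorithm solves when every qubit of every query is dephased, at any constant strength short of total. Classical algorithms need $2^{n^{1-o(1)}}$ noiseless queries. For a biased random oracle, the separation survives every single-qubit channel applied after the query, except those that make the query classical. The oracle is never repaired: the same noise makes Simon's original problem exponentially hard. With depolarizing noise on both sides of the query, no efficient algorithm can correlate its output with a random oracle. A classical repetition code of logarithmic length then restores an exponential advantage.

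## 1 Introduction

A fault-tolerant quantum computer can protect its own qubits, but it must expose bare qubits to any external system that it probes. Cotler, Gong and Kannan [CGK25] capture this with the class $\mathsf{NBQP}^O$, in which each oracle call is surrounded by constant-rate noise. They separate it from $\mathsf{BQP}^O$ with an oracle designed to be fragile, and from $\mathsf{NISQ}^O$ with an oracle that acts on the learner's code space. They suggest that a robust advantage is likely to require a system from a small ansatz class, or properties insensitive to sparse perturbations.

This raises a question. *Can noisy queries give an exponential advantage when the oracle has no error-correcting structure?* The natural test case is a random function $O:\{0,1\}^n\to\{0,1\}$.

One would expect the answer to be no, even for pure dephasing. Each query reveals a constant fraction of its address bits to the environment, and is error-free with exponentially small probability. The oracle distillation protocol of Shen and Choi [SC26] repairs arbitrary Boolean oracles below a noise threshold, but uses $2^{\Omega(n)}$ noisy queries for each clean one.

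We show that the answer is yes, with at most $n$ queries and no threshold. We start from the noiseless algorithm of Yamakawa and Zhandry [YZ24]. It contains a classical decoder, which removes the randomness that the oracle introduces in the Fourier basis. A phase error is a shift in that same basis. We let the decoder remove the sum of the two effects without separating them.

The difficulty is that constant noise per qubit corrupts almost every symbol of the code. An inner code would fix the decoding but destroy the classical hardness, because its dual lets a classical algorithm vary each queried address independently. We instead choose which addresses the problem refers to. We write field elements with one-hot digits, as in pulse-position modulation. Two values of a digit differ in only two qubits, so a digit stays coherent with constant probability however large its alphabet is.

## 2 Main Results

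Noise acts on the query register immediately before and after each oracle call. All other computation is noiseless, as in [SC26]. The dephasing channel $\mathcal Z_\gamma$ multiplies a qubit's off-diagonal entries by $\gamma$. The depolarizing channel is $\mathcal D_\lambda(\rho)=(1-\lambda)\rho+\lambda I/2$. Probabilities include the choice of oracle, $n$ is sufficiently large, and logarithms are binary.

### 2.1 Exponential advantage under local noise

**Theorem 1 (Dephasing of any strength).** *There is a search problem, verifiable in classical polynomial time with oracle access, such that the following hold for uniformly random $O:\{0,1\}^n\to\{0,1\}$.*

1. *For every fixed $\gamma>0$, a polynomial-time quantum algorithm solves it with probability $1-\exp(-n^{1-o(1)})$ using at most $n$ queries, when every qubit undergoes $\mathcal Z_\gamma$ before and after each query.*
2. *An algorithm making at most $2^{n^{1-o(1)}}$ noiseless classical queries solves it with probability at most $\exp(-n^{1-o(1)})$.*

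Here $n^{1-o(1)}$ stands for $n\,2^{-c(\log n)^{2/3}}$ with an absolute constant $c$. Neither the problem nor the algorithm depends on $\gamma$.

The problem asks for a folded Reed–Solomon codeword whose columns, written with one-hot digits, are almost all accepted by $O$. Stronger noise forces the rate of the code towards one. Classical hardness survives because folded codes remain list recoverable at such rates.

The advantage also extends to noise that flips bits.

**Theorem 2 (Other local noise).** *In each setting below there is a search problem, verifiable as above, that a polynomial-time quantum algorithm solves with probability $1-o(1)$ using at most $n$ noisy queries.*

*(a) The entries of $O$ are independently $1$ with probability $1/4$. After each query, every qubit undergoes a fixed channel $\mathcal N$ with $\mathcal N(|1\rangle\langle0|)\ne0$. The classical cost is $2^{n^{1-o(1)}}$ queries.*

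*(b) The oracle is uniform. After each query, every qubit undergoes $\mathcal D_\lambda$ with $\lambda\le1/7$. The classical cost is at least $2^{n^{1/4}}$.*

*(c) The oracle is a uniform $O$ whose input and output bits are written in a classical repetition code of length at most $\log n+2$. Every qubit undergoes $\mathcal D_\lambda$ with $\lambda\le10^{-3}$ before and after each query. The classical cost is at least $2^{n^{1/4}}$.*

The condition in (a) is necessary. If $\mathcal N(|1\rangle\langle0|)=0$, the noise measures the address and each query is classical. Part (a) covers $\mathcal D_\lambda$ for every $\lambda<1$, including the entanglement-breaking range. Part (c) uses the interface noise of [CGK25], and its repetition code corrects no phase errors.

### 2.2 Arbitrary decoherence

If we count only queries, the noise need not be local.

**Theorem 3 (Coherent information suffices).** *Let $\mathcal N$ be any $n$-qubit channel that fixes every computational basis state, and let*
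$$\Delta=n-S\big(\mathcal N(|+\rangle\langle+|^{\otimes n})\big).$$
*There is a search problem on $n^3$ independent uniform oracles, verifiable with $n^3$ classical queries, that is solved with probability $1-o(1)$ by $O(n^3)$ queries whose addresses undergo $\mathcal N$. An algorithm making at most $2^{\Delta/2-9}$ classical queries solves it with probability $\exp(-\Omega(n^2))$.*

The quantity $\Delta$ is the coherent information of $\mathcal N$ at the maximally mixed input. Any $\Delta=\omega(\log n)$ therefore gives a superpolynomial query advantage. For local dephasing with fixed $\gamma>0$, the classical cost is $2^{\Omega(n)}$.

### 2.3 What the noise destroys

Theorem 1 does not come from a general simulation of clean queries.

**Theorem 4 (Simon's problem).** *Suppose the address qubits undergo $\mathcal Z_{1-\lambda}$ or $\mathcal D_\lambda$ after each query. Then $T$ queries distinguish a random injective function on $\{0,1\}^n$ from a random Simon function with advantage at most $T^2(1-\lambda^2/2)^n$.*

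Thus the separation $\mathsf{NBQP}^O\subsetneq\mathsf{BQP}^O$ of [CGK25] holds without lifting Simon's oracle. Our last result shows that the repetition in Theorem 2(c) cannot simply be dropped.

**Theorem 5 (Two-sided depolarizing noise).** *Suppose every qubit undergoes $\mathcal D_\lambda$ before and after each query. Let $p_O$ be the distribution of the classical output of a $T$-query algorithm. For independent uniform oracles $O,O'$,*
$$\mathbb E\,d_{\rm TV}(p_O,p_{O'})\le5T\exp(-\lambda n/24).$$

This covers decision, search and sampling problems at once. The algorithm's quantum state can depend strongly on $O$, so the proof must use the final measurement. We bound the classical Fisher information of one query and then apply a Poincaré inequality.

## 3 Outlook

For a random oracle, the two kinds of error play different roles. Phase errors of any constant strength short of total can be tolerated. Depolarizing noise on both sides also hides which address was evaluated. This is fatal for a bare oracle, but at low noise rates it has a classical remedy.

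Three questions remain open. First, is a threshold in Theorem 2(b) necessary? Ours comes from flips of the answer bit, which the biased oracle avoids. Second, what is the best exponent in Theorem 3? Third, can fault-tolerant learners be separated from shallow ones under the same interface noise, without a quantum encoding of the oracle?

Our advantages concern search problems. For decision problems on a uniform oracle, the Aaronson–Ambainis conjecture [AA14] would exclude a superpolynomial query advantage even without noise.

# Appendices

**Roadmap.** Appendix A discusses earlier work, Appendix B fixes the model, and Appendix C collects three tools. Appendix D proves Theorems 1 and 2, Appendix E proves Theorem 3, and Appendix F proves Theorems 4 and 5. Appendix G contains a deferred proof.

## A Related Work

**Local noise at the oracle.** Earlier separations of polynomially many noisy queries from superpolynomially many classical ones build a code into the oracle [CCHL23, CGK25]. We know of no earlier one for a random oracle. Parity learning tolerates output noise [CSS15], but is easy with noiseless classical queries.

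The closest work is [SC26]. Below a threshold for output depolarizing noise, it preserves part of the query advantage for Grover search, Forrelation and Simon's problem, at exponential cost in $n$. It also proves an exponential lower bound for distillation protocols that keep errors correctable. We use its reduction of output noise to dephasing, which keeps a copy of the address. For noisy learning of states, see [KPC26, LYD26].

**Global faults.** In [RS08, Ros23, HLS24, ARS26], a whole query fails or decoheres with some probability. At constant rate, a constant fraction of queries in those models are perfect. In ours, essentially none are.

**Regev's reduction.** The form of our problem, and Lemmas 2 and 3 in substance, are due to [YZ24], building on [Reg09]. Related algorithms appear in [J+25, CT25, RS26]. The work [BGKL25] studies how depolarizing noise degrades decoded quantum interferometry. Our additions are the absorption of physical query noise into the reduction, the one-hot addresses that make it decodable, and the extension to arbitrary decoherence.

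## B Definitions

The oracle acts as $U_O|x\rangle|b\rangle=|x\rangle|b\oplus O(x)\rangle$. We call the two registers the *address* and the *answer*. A noisy query applies the stated channel to each of their qubits. The algorithm may keep noiseless registers entangled with them.

In [CGK25], internal gates are also noisy and are protected by fault tolerance. Our lower bounds apply to that model directly. Our algorithms treat faults in entering and leaving the computer's code as part of the interface noise. We do not analyze a particular encoding gadget.

**Definition 1.** Let $P_b$ project onto $O^{-1}(b)$. A *$(\gamma,\nu)$-query* returns a classical bit $b$ and acts on the address as
$$\rho\mapsto\mathcal Z_\gamma^{\otimes n}\big((1-\nu)P_b\rho P_b+\nu P_{1-b}\rho P_{1-b}\big).$$

For $q$ a power of two and $e\in\mathbb F_q^N$, let $Z^e|x\rangle=(-1)^{\operatorname{Tr}(e\cdot x)}|x\rangle$. We write $|+\rangle$ for the uniform superposition and $|\chi_e\rangle=Z^e|+\rangle$ for the Fourier basis. We write $|B\rangle$ for the uniform superposition over a set $B$, and $\Pi_B$ for the projector onto its basis states.

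## C Preliminaries

**Lemma 1.** *If $B$ is a uniformly random subset of a finite set $G$, of fixed positive size, then*
$$\mathbb E|B\rangle\langle B|=\mu|+\rangle\langle+|+(1-\mu)\frac I{|G|},\qquad\mu=\frac{|B|-1}{|G|-1}.$$

*Proof.* Both sides have diagonal entries $1/|G|$ and off-diagonal entries $\mu/|G|$. ∎

**Lemma 2 (Regev's reduction).** *Let $C\subseteq\mathbb F_q^N$ be linear. Suppose $\mathrm{Dec}(d+e)=d$ for all $d\in C^\perp$ and all $e$ in a set $\mathcal E$. Let $\psi$ be a random unit vector with $\mathbb E|\psi\rangle\langle\psi|=\sum_e\pi(e)|\chi_e\rangle\langle\chi_e|$. From one copy of $\psi$ we can find an element of $C\cap\operatorname{supp}\psi$ with probability at least $1-4\pi(\mathcal E^c)$. The procedure is efficient if $\mathrm{Dec}$ is.*

*Proof.* Prepare an ancilla in $|C^\perp\rangle$ and apply $Z^d$ to $\psi$, controlled on the ancilla value $d$. Then, controlled on the Fourier label $y$ of the main register, subtract $\mathrm{Dec}(y)$ from the ancilla. Call this isometry $W$. Finally, measure the main register in the computational basis.

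Let
$$\Lambda=|C^\perp|^{-1/2}\sum_{d\in C^\perp}Z^d=|C^\perp|^{1/2}\,\Pi_C.$$
For $e\in\mathcal E$ we have $W|\chi_e\rangle=|0\rangle\otimes\Lambda|\chi_e\rangle$. Let $\psi'$ be the part of $\psi$ with Fourier labels outside $\mathcal E$. Then
$$W\psi-|0\rangle\otimes\Lambda\psi=W\psi'-|0\rangle\otimes\Lambda\psi'.$$
The vector $\Lambda\psi$ is supported on $C\cap\operatorname{supp}\psi$. So the failure probability is at most $2\|\psi'\|^2+2\|\Lambda\psi'\|^2$. The average of $|\psi'\rangle\langle\psi'|$ is Fourier diagonal and $\|\Lambda\chi_e\|=1$. Hence both squared norms have mean $\pi(\mathcal E^c)$. ∎

Call $C\subseteq G^m$ *$(w,\ell,L)$-list recoverable* if, for all sets $S_1,\dots,S_m\subseteq G$ of size at most $\ell$, at most $L$ words $c\in C$ have $c_i\in S_i$ for at least $m-w$ indices $i$.

**Lemma 3 (Classical hardness).** *Let $C$ be $(w,\ell,L)$-list recoverable, with $w<m$ an integer. Let the bits $O_i(x)$ be independent, each equal to $1$ with probability at most $1/2$. An algorithm making at most $\ell-1$ classical queries finds $c\in C$ with $\#\{i:O_i(c_i)=0\}\le w/4$ with probability at most $L\exp(-w/8)$.*

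*Proof.* Let the algorithm finish by querying all entries of its output. It then queries each $O_i$ at most $\ell$ times. Call a codeword a *candidate* once $m-w$ of its entries have been queried. There are at most $L$ candidates. Number them in order of appearance, breaking ties by a fixed rule.

A query touches at most one entry of each codeword. So when the $j$th candidate appears, exactly $w$ of its entries are unqueried, and their oracle values are independent of the history. By Hoeffding's inequality, at most $w/4$ of them are zero with probability at most $\exp(-w/8)$. Sum over $j$. ∎

## D Quantum Advantage under Local Noise

### D.1 Defining the task

Choose an integer $k\ge1$, a power of two $Q$, and $\gamma_0\in(0,1]$. Set
$$q=Q^k,\qquad\theta=\gamma_0^{2k}/16,\qquad\varepsilon=1/\lceil2k/\theta^2\rceil.$$
Let $u$ be the largest multiple of $8/\varepsilon$ not exceeding $n/(2kQ)$. Set $m=8u\log q$ and $N=um$. We require
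$$u>0,\qquad Q\ge121/\theta^2,\qquad N<q.\tag{1}$$
These give $m\le4n(\log Q)/Q\le n/5$. We use two choices, both of which satisfy (1) for large $n$ and have $q=\mathrm{poly}(n)$.

- **Choice I.** Take $k=\lceil(\log n)^{1/3}\rceil$, $\gamma_0=2^{-k}$ and $Q=2^{4k^2+15}$. Then $q\ge n^4>N$ and $\varepsilon^2u=n\,2^{-O(k^2)}$.
- **Choice II.** Take $k=1$ and $\gamma_0=n^{-1/300}$, and let $Q$ be the least power of two above $n^{0.7}$. Then $\varepsilon=\Theta(\gamma_0^4)$, $u=\Theta(n^{0.3})$, $N=O(n^{0.6}\log n)$ and $\varepsilon^2u\ge n^{0.27}$.

Let $\alpha$ generate $\mathbb F_q^*$, and let
$$C=\{(f(1),f(\alpha),\dots,f(\alpha^{N-1})):\deg f<(1-\varepsilon)N\}.$$
Split each word into $m$ *columns* of $u$ consecutive entries, so that $C\subseteq G^m$ with $G=\mathbb F_q^u$.

As an additive group, identify $\mathbb F_q$ with $k$ *digits* in $\mathbb F_2^{\log Q}$. Write each digit as a string of length $Q$ containing a single $1$. For $i\in[m]$ and $x\in G$, let $\mathrm{addr}(i,x)\in\{0,1\}^n$ consist of $i$ in binary, the $uk$ one-hot digits of $x$, and padding zeros. Put $O_i(x)=O(\mathrm{addr}(i,x))$ and $A_i=O_i^{-1}(1)$.

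**Definition 2 (The search problem).** Find $c\in C$ with $O_i(c_i)=1$ for all but at most $\varepsilon m/16$ indices $i$.

A solution can be checked in polynomial time with $m$ classical queries.

### D.2 Intractability with classical queries

**Lemma 4.** *The code $C$ is $(\varepsilon m/4,\ \ell,\ 2^{\varepsilon m/64})$-list recoverable for $\ell=2^{\varepsilon^2u/16-1}$.*

This is an instance of the Guruswami–Rudra bound [GR08], and we prove it in Appendix G. By Lemma 3, an algorithm with at most $\ell-1$ classical queries succeeds with probability at most
$$2^{\varepsilon m/64}\exp(-\varepsilon m/32)\le\exp(-\varepsilon m/64).$$
Choice I gives the classical bounds in Theorems 1 and 2(a). Choice II gives those in Theorem 2(b) and (c). In (c), one query to $O$ simulates one classical query to the repeated oracle.

### D.3 Decoding the oracle and the noise together

Fix $\gamma\ge\gamma_0$. Two distinct one-hot strings differ in two positions, so $\mathcal Z_\gamma^{\otimes Q}$ multiplies every off-diagonal entry of a digit by $\gamma^2$. Equivalently, it does nothing with probability $\gamma^2$, and otherwise multiplies the amplitudes by a uniformly random character of the digit.

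On a column, dephasing therefore acts as $Z^e$ for a random $e\in G$ with independent entries satisfying
$$\Pr[e_j=0]\ge\gamma^{2k}\ge16\theta,\qquad\Pr[e_j=z]\le1/Q\quad(z\ne0).\tag{2}$$
The second bound holds because a nonzero $z$ prescribes a nontrivial character on some digit.

**Proposition 1.** *Let $B_1,\dots,B_m\subseteq G$ be independent uniformly random sets of fixed sizes, each at least $0.22|G|$. Let $e^{(1)},\dots,e^{(m)}$ be errors as in (2), independent of one another and of the sets. From one copy of $\bigotimes_iZ^{e^{(i)}}|B_i\rangle$, a polynomial-time algorithm finds an element of $C\cap(B_1\times\dots\times B_m)$ with probability $1-\exp(-\Omega(m))$.*

*Proof.* By Lemma 1, the average state is Fourier diagonal. Its label $e\in G^m$ has independent columns. Each column is *clean* with probability at least $1/5$, in which case it is distributed as in (2). Otherwise it is uniform.

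The dual $C^\perp$ is a generalized Reed–Solomon code of dimension $\kappa=\varepsilon N$. For such a code, the algorithm of [GS99] lists in polynomial time all codewords that agree with a given word in at least $t$ positions, provided $t^2>\kappa N$. This holds for $t=\theta N$. Let $\mathrm{Dec}$ return the listed codeword if it is unique, and zero otherwise.

Let $\mathcal E$ consist of the $e$ that have at least $\theta N$ zeros and agree with no nonzero dual codeword in $\theta N$ or more positions. By linearity, $\mathcal E$ satisfies the hypothesis of Lemma 2. It remains to bound $\Pr[e\notin\mathcal E]$.

*There are enough zeros.* By Hoeffding's inequality, at least $m/8$ columns are clean except with probability $\exp(-m/100)$. Given this, the expected number of zeros is at least $2\theta N$. By Chernoff's bound, there are fewer than $\theta N$ with probability at most $\exp(-\theta N/4)$.

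*No other codeword is close.* Condition on which columns are clean. The entries of $e$ are then independent, and each takes any given nonzero value with probability at most $1/Q$. A nonzero $d\in C^\perp$ has fewer than $\kappa$ zeros. So agreement in $\theta N$ positions requires agreement on $t'=\lceil\theta N\rceil-\kappa$ nonzero entries of $d$.

Since $\varepsilon\le\theta^2/(2k)$, we have $t'\ge\theta N/2$ and $k\kappa\le t'/2$. By (1), the union bound over $d$ is at most
$$Q^{k\kappa}\binom N{t'}Q^{-t'}\le\Big(\frac{2\mathrm e}{\theta\sqrt Q}\Big)^{t'}\le2^{-\theta N/2}.$$
Finally, $\theta N\ge m$ because $u\ge8/\varepsilon$. Lemma 2 completes the proof. ∎

**Proposition 2.** *If $\gamma\ge\gamma_0$ and $\nu\le\varepsilon/48$, then $5m$ $(\gamma,\nu)$-queries to a uniform oracle solve the problem in polynomial time with probability $1-\exp(-\Omega(\varepsilon m))$.*

*Proof.* Except with probability $2m\exp(-|G|/50)$, every $A_i$ has density in $[0.4,0.6]$. Condition on the sizes $|A_i|$.

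For each $i$, query the uniform superposition of the addresses $\mathrm{addr}(i,x)$. Restart with a fresh superposition until the reported answer is $1$. Each attempt succeeds with probability at least $0.4$, so $5m$ attempts in total suffice except with probability $\exp(-\Omega(m))$.

After undoing the one-hot encoding, column $i$ is a mixture of states $Z^e|B_i\rangle$. Here $B_i=A_i$ unless the answer was flipped, in which case $B_i=G\setminus A_i$. These flips are independent, each of probability at most $0.6\nu/0.4\le\varepsilon/32$. By Chernoff's bound, at most $\varepsilon m/16$ occur except with probability $\exp(-\varepsilon m/96)$.

The flips depend on $O$ only through the sizes $|A_i|$. Given the flips, the $B_i$ are therefore independent uniform sets of fixed sizes. Apply Proposition 1. ∎

*Proof of Theorem 1.* Prepare the answer qubit in $|0\rangle$ and measure it after the query. Its dephasing has no effect. Dephasing of the address commutes with $U_O$, so this is a $(\gamma^2,0)$-query. Under Choice I, $\gamma^2\ge\gamma_0$ for large $n$. Apply Proposition 2 and Section D.2. ∎

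### D.4 Noise that flips bits

*Proof of Theorem 2(a).* Use Choice I. Let $\gamma=\|\mathcal N(|1\rangle\langle0|)\|_1>0$, and choose a unitary $V$ with $\operatorname{tr}(V\mathcal N(|1\rangle\langle0|))=\gamma$.

Copy the address into the query register in the computational basis, and query with the answer qubit in $|-\rangle$. Apply $V$ to each returned address qubit, controlled on its retained copy. Then discard the query register. The retained address has undergone the phase oracle followed by $\mathcal Z_\gamma^{\otimes n}$.

Fix a column and write $A=A_i$, $a=|A|/|G|$ and
$$|A\rangle=\sqrt a\,|+\rangle+\sqrt{1-a}\,|g\rangle,\qquad\langle+|g\rangle=0.$$
One such query on $|+\rangle$ produces
$$Z^e\big((1-2a)|+\rangle-2\sqrt{a(1-a)}\,|g\rangle\big).$$
At $a=1/4$, changing the sign of the second term gives exactly $Z^e|A\rangle$, as in one Grover iteration. We change this sign without knowing $e$, by negating every $|\chi_y\rangle$ whose label has fewer than $8\theta u$ zeros.

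By (2), this leaves $Z^e|+\rangle$ unchanged except with probability $\exp(-2\theta u)$. By Lemma 1, the average Fourier weight of $g$ is uniform on the nonzero labels. With $j=\lceil8\theta u\rceil$, the expected weight of $Z^eg$ that escapes negation is therefore at most
$$2\binom ujq^{-j}\le2\exp(-8\theta u).$$
Also $\mathbb E|a-1/4|\le|G|^{-1/2}$. So the output has expected trace distance $\exp(-\Omega(\theta u))$ from $Z^e|A\rangle$. Summing over the $m$ columns gives error $o(1)$, and Proposition 1 applies. ∎

*Proof of Theorem 2(b).* Use Choice II. Copy the address, query with answer $|0\rangle$, measure the answer and discard the returned address. This is a $(1-\lambda,\lambda/2)$-query.

Repeat it an odd number $j$ of times on the retained address and take the majority answer. The result is a $(\gamma,\nu)$-query with
$$\gamma\ge(6/7)^j,\qquad\nu\le(\lambda(2-\lambda))^{j/2}\le(\sqrt{13}/7)^j.$$
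Take the largest odd $j$ with $(6/7)^j\ge\gamma_0$. Since $\sqrt{13}/7<(6/7)^4$, we get $\nu=o(\gamma_0^4)=o(\varepsilon)$. Proposition 2 applies, and $5mj\le n$ for large $n$. ∎

*Proof of Theorem 2(c).* Use Choice II, and let $r$ be the least odd integer with $r\ge\log n$. The repeated oracle takes $n$ blocks of $r$ bits, applies $O$ to their majorities, and returns $r$ copies of the result.

Keep the address and send $r$ copies of each of its bits, with the answer register set to zero. Afterwards, measure the answer register and take its majority. Subtract the repeated address from the returned qubits and discard them.

Sample the Pauli errors classically. Each of the $n+1$ majorities is wrong with probability at most $(4\lambda)^{r/2}\le n^{-3}$. At a total cost of $O(1/n)$ over all queries, we may replace the process by one in which the oracle always receives the intended address and its answer is always read correctly.

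In that process, bit flips only leave an address-independent string in the discarded qubits. Each retained bit acquires the parity of $2r$ independent phase flips, each of probability $\lambda/2$. This is a $((1-\lambda)^{2r},0)$-query. We have $(1-\lambda)^{2r}=\Omega(n^{-0.003})$, which exceeds $\gamma_0$ for large $n$. Apply Proposition 2. ∎

## E Quantum Advantage under Arbitrary Decoherence

We replace the decoder by typical-subspace compression [Sch95]. Restricting to a random set of basis states, and rescaling, is nearly an isometry on the typical subspace.

*Proof of Theorem 3.* Let $m=n^3$ and $G=\{0,1\}^n$. The problem is to find $c\in C$ with $O_i(c_i)=1$ for all $i$, for a set $C\subseteq G^m$ chosen below. If $\Delta<18$, no classical query is allowed and $C=G^m$ suffices. So assume $\Delta\ge18$.

*The quantum algorithm.* Condition on every $A_i=O_i^{-1}(1)$ having density in $[0.4,0.6]$. As in Proposition 2, $5m$ queries prepare $\bigotimes_i\mathcal N(|A_i\rangle\langle A_i|)$ with probability $1-o(1)$. This state is a mixture of unit vectors $\psi$ supported on $\prod_iA_i$. By Lemma 1, its average is $\sigma^{\otimes m}$, where
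$$\sigma=\mu\,\mathcal N(|+\rangle\langle+|)+(1-\mu)\frac I{2^n},\qquad\mu=\frac{2^{n-1}-1}{2^n-1}.$$
The diagonal entries of $\sigma$ equal $2^{-n}$ and its eigenvalues are at least $2^{-n-1}$. Its entropy satisfies
$$S(\sigma)\le n-\mu\Delta+1\le n-\Delta/2+2.$$

Let $\Pi$ project onto the eigenvalues of $\sigma^{\otimes m}$ that are at least $2^{-m(n-\Delta/2+3)}$. Hoeffding's inequality gives
$$\delta:=\operatorname{tr}\big(\sigma^{\otimes m}(I-\Pi)\big)\le\exp\big(-2m/(n+1)^2\big).$$
Since $\Pi\preceq2^{m(n-\Delta/2+3)}\sigma^{\otimes m}$, we also have $\langle x|\Pi|x\rangle\le2^{m(3-\Delta/2)}$ for every $x$.

Include each word in $C$ independently with probability $\eta=2^{m(4-\Delta/2)}$, and set $\Lambda=\eta^{-1/2}\Pi_C$. Then $\mathbb E_C\Lambda^2=I$, and independence gives
$$\mathbb E_C(\Pi\Lambda^2\Pi-\Pi)^2=(\eta^{-1}-1)\sum_x\langle x|\Pi|x\rangle\,\Pi|x\rangle\langle x|\Pi\preceq2^{-m}\Pi.$$
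Take a polar decomposition $\Lambda\Pi=W(\Pi\Lambda^2\Pi)^{1/2}$ with $W$ unitary. The algorithm applies $W$ and measures. We have
$$(W-\Lambda)\psi=W\big(\Pi-(\Pi\Lambda^2\Pi)^{1/2}\big)\psi+W(I-\Pi)\psi-\Lambda(I-\Pi)\psi.$$
Using $|1-\sqrt t|\le|1-t|$ for $t\ge0$, we obtain
$$\mathbb E\|(W-\Lambda)\psi\|^2\le3(2^{-m}+2\delta)=o(1).$$
This bounds the failure probability, because $\Lambda\psi$ is supported on solutions.

*Classical hardness.* Let $w=n^2$ and $\ell=2^{\Delta/2-8}\ge2$. At most $2^m\ell^m2^{nw}=(4\ell)^m$ words agree with given lists in at least $m-w$ columns. The expected number of them in $C$ is at most $4^{-m}$. Hence $C$ contains $L=\lceil n\ell\rceil$ of them with probability at most $4^{-mL}$.

There are at most $2^{n\ell m}$ tuples of lists of size $\lfloor\ell\rfloor$. So $C$ is $(w,\ell,L)$-list recoverable with probability $1-o(1)$. By Markov's inequality, some such $C$ also has quantum failure probability $o(1)$. For this $C$, Lemma 3 bounds the classical success probability by $L\exp(-n^2/8)=\exp(-\Omega(n^2))$. ∎

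## F Lower Bounds for Noisy Queries

### F.1 Simon's problem

A Simon function $f:\{0,1\}^n\to\{0,1\}^n$ has a period $s\ne0$, with $f(x)=f(x')$ exactly when $x'\in\{x,x+s\}$.

*Proof of Theorem 4.* Both channels measure each address qubit independently with probability $\lambda$. The depolarizing channel then also replaces the measured qubit. Give the algorithm the record $\tau=(S_t,v_t)_{t\le T}$ of measured positions and outcomes. It can then simulate the replacements and any other noise itself.

These measurements commute with the oracle. So the joint probability of $\tau$ and an output $y$ depends on $f$ only through its restriction to
$$U=\bigcup_t\{x:x_{S_t}=v_t\}.$$
If $s\notin U+U$, a random Simon function with period $s$ restricts to a uniformly random injection on $U$. Since $0\in U+U$, the fraction of nonzero $s$ lying in $U+U$ is at most
$$\frac{|U+U|}{2^n}\le b(\tau):=\sum_{t,t'}2^{-|S_t\cap S_{t'}|}.$$
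Thus $\Pr_{\rm Simon}[\tau,y]\ge(1-b(\tau))\Pr_{\rm inj}[\tau,y]$, and the total variation distance is at most $\mathbb E\,b(\tau)$. The sets $S_t$ are independent, so each term of $b$ has mean at most $(1-\lambda^2/2)^n$. ∎

### F.2 Two-sided depolarizing noise

Let $E_x=|x\rangle\langle x|\otimes|-\rangle\langle-|$. For real phases $\varphi=(\varphi_x)$, let $U_\varphi=\exp(\mathrm i\sum_x\varphi_xE_x)$, so that $U_{\pi O}=U_O$. Let $p_\varphi$ be the output distribution when the algorithm calls $U_\varphi$. Define the total Fisher information
$$J=\sum_{y:\,p_\varphi(y)>0}\ \sum_x\frac{(\partial_xp_\varphi(y))^2}{p_\varphi(y)},\qquad\partial_x=\frac{\partial}{\partial\varphi_x}.$$
The next bound is in the spirit of the Gill–Massar inequality [GM00].

**Lemma 5.** *For every $\varphi$, we have $J\le4T^2\beta$, where $\beta=\exp(-\lambda n/4)$.*

*Proof.* Each derivative is a sum of $T$ terms, one for each query. By Cauchy–Schwarz, it suffices to prove $J\le4\beta$ for a single query with an arbitrary fixed input state and final POVM $\{M_y\}$. Fisher information is convex under mixtures whose weights do not depend on $\varphi$. We may therefore condition on such randomness, and take the input to be a pure state $\psi$.

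Write the Pauli errors on the address as $X^aZ^z$ before the call and $X^{a'}Z^{z'}$ after it. Let $S=\{j:a_j\ne a'_j\}$. Each position lies in $S$ independently with probability $\lambda(1-\lambda/2)\ge\lambda/2$.

Condition on $S$ and on all errors outside $S$, including those on the answer qubit. Absorb those errors into $\psi$ and $M_y$. Up to a phase, the remaining operation is
$$X^{1_S}\,(X^aU_\varphi X^a)\,Z^{z+z'}.$$
Here $a$ and $z+z'$ are independent and uniform on $\{0,1\}^S$. Indeed, the single flip at a position of $S$ is equally likely to occur on either side, and equally likely to be $X$ or $Y$.

Absorb $X^{1_S}$ into $M_y$. Averaging over $z+z'$ measures the input qubits in $S$, so we may also condition on their value $v$. Now
$$p=2^{-|S|}\sum_ap_a,\qquad p_a(y)=\langle\psi_a|M_y|\psi_a\rangle,\qquad\psi_a=\exp\Big(\mathrm i\sum_x\varphi_{x+a}E_x\Big)\psi,$$
and $E_x\psi=0$ unless $x_S=v$. Different $p_a$ therefore depend on disjoint sets of phases. Cauchy–Schwarz gives
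$$(\partial_{x+a}p_a(y))^2\le4p_a(y)\,\langle\psi|E_xM_yE_x|\psi\rangle.$$
Let $r(y)=\sum_x\langle\psi|E_xM_yE_x|\psi\rangle$, so that $\sum_yr(y)\le1$. By disjointness,
$$\sum_x(\partial_xp(y))^2\le4^{-|S|}\sum_a4p_a(y)r(y)=4\cdot2^{-|S|}p(y)r(y).$$
Hence $J\le4\,\mathbb E\,2^{-|S|}\le4(1-\lambda/4)^n\le4\beta$. ∎

*Proof of Theorem 5.* Let $\delta=\beta^{1/3}$. Draw independent uniform $\omega_x\in[0,1]$, and set $O(x)=1$ exactly when $\omega_x>1/2$. Let $\varphi_x=g(\omega_x)$, where $g$ equals $0$ below $(1-\delta)/2$, equals $\pi$ above $(1+\delta)/2$, and is linear in between.

Given $O$, each $\omega_x$ lies in the linear part with probability $\delta$. In that case $|\varphi_x-\pi O(x)|\le\pi/2$. Thus $\mathbb E\|(U_\varphi-U_O)\xi\|^2\le2\delta$ for every unit vector $\xi$ depending only on $O$. Purify the noise and apply the hybrid argument of [BBBV97] along the run with $U_O$. This gives
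$$\mathbb E\,d_{\rm TV}(p_O,p_\varphi)\le T\sqrt{2\delta}.$$

The Poincaré inequality on the unit cube states that $\operatorname{Var}F\le\pi^{-2}\,\mathbb E|\nabla F|^2$ for Lipschitz $F$. The function $\sqrt{p_\varphi(y)}$ is the norm of a vector that is Lipschitz in $\omega$, so the inequality applies. Since $|g'|\le\pi/\delta$, Lemma 5 gives
$$\sum_y\operatorname{Var}\sqrt{p_\varphi(y)}\le T^2\beta/\delta^2.$$
Let $\varphi'$ be an independent copy of $\varphi$. Using $d_{\rm TV}(p,p')\le\|\sqrt p-\sqrt{p'}\|_2$, we get $\mathbb E\,d_{\rm TV}(p_\varphi,p_{\varphi'})\le T\sqrt{2\beta}/\delta$. By the triangle inequality,
$$\mathbb E\,d_{\rm TV}(p_O,p_{O'})\le2T\sqrt{2\delta}+\frac{T\sqrt{2\beta}}\delta=3\sqrt2\,T\beta^{1/6}\le5T\exp(-\lambda n/24).\qquad∎$$

## G Deferred Proof

*Proof of Lemma 4.* We follow [PV05, GR08]. Let
$$K=(1-\varepsilon)N,\qquad s=\varepsilon u/8,\qquad D=(1-3\varepsilon/8)Nu.$$
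Each element $y$ of each list contains $u-s+1$ windows of $s$ consecutive entries. For a window starting at position $j$ of the full word, form the point $(\alpha^j,y_j,\dots,y_{j+s-1})$. There are at most $N\ell$ such points.

We seek a nonzero polynomial $R(X,Y_1,\dots,Y_s)$ that vanishes to order $u$ at every point and has $(1,K,\dots,K)$-weighted degree less than $D$. Comparing with the volume of a simplex, the number of available monomials is at least $D^{s+1}/((s+1)!\,K^s)$. Each point imposes $\binom{u+s}{s+1}\le(u+s)^{s+1}/(s+1)!$ linear conditions. Moreover,
$$\frac D{K(u+s)}=\frac{1-3\varepsilon/8}{(1-\varepsilon)(1+\varepsilon/8)}\ge1+\frac\varepsilon2\ge2^{\varepsilon/2}.$$
The ratio of monomials to conditions is thus at least
$$\frac K{N\ell}\,2^{\varepsilon(s+1)/2}>\frac{2^{\varepsilon s/2}}{2\ell}=1,$$
so $R$ exists.

Suppose the codeword of $f$ agrees with the lists in at least $(1-\varepsilon/4)m$ columns. The polynomial
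$$R\big(X,f(X),f(\alpha X),\dots,f(\alpha^{s-1}X)\big)$$
has degree less than $D$. It has at least $(1-\varepsilon/4)m(u-s+1)\ge D/u$ distinct zeros of multiplicity at least $u$. It therefore vanishes identically.

The polynomial $h=X^{q-1}-\alpha$ is irreducible over $\mathbb F_q$ [GR08], and $f(\alpha X)\equiv f(X)^q\pmod h$. Divide $R$ by the largest power of $h$ that divides it, which preserves the identity. Then $f\bmod h$ is a root of
$$R\big(X,Y,Y^q,\dots,Y^{q^{s-1}}\big)$$
over the field $\mathbb F_q[X]/(h)$. This polynomial in $Y$ is nonzero and has degree less than $q^s$, because the total $Y$-degree of $R$ is less than $D/K\le2u<q$. Since $\deg f<q-1$, the residue determines $f$. Hence there are at most $q^s=2^{\varepsilon m/64}$ such codewords. ∎
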